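# Unconditional robustness and sharp level-independent effectiveness of globally scaled SIF preconditioning for SPD block tridiagonal matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Structured incomplete factorization (SIF) preconditions a symmetric positive definite (SPD) matrix by scaling off-diagonal blocks before compressing them. Xin, Xia, Cauley, and Balakrishnan proved that multilevel SIF cannot break down for 2D and 3D discrete Laplacians, and examined its condition number numerically. We treat all SPD block tridiagonal matrices. The recursive scheme can break down in this class, so we scale each block by the two full principal submatrices on either side of it. For the Laplacians, this gives the same preconditioner. In general, the result is SPD for every choice of ranks. The preconditioned condition number is at most $\omega^2$, where $\omega$ is the largest 1-level condition number over all cuts. This bound is sharp and does not involve the number of levels or the conditioning of the matrix. If the leaves contain at least $h$ blocks, tripling a uniform rank gives the bound $2(\omega+\omega^2/h)$. On $d$-dimensional grids with couplings only between neighboring nodes, the sharp bound is $\omega^{2d}$, with $\omega$ taken over all coordinate cuts. We also give a randomized construction for the block tridiagonal case. Given a valid rank, tolerance, and lower eigenvalue bound, it attains $O(\omega^2)$ with high probability without forming the Schur complements of the original matrix.

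## 1. INTRODUCTION

A rank-structured preconditioner for a symmetric positive definite (SPD) matrix $A$ is assembled from many low-rank truncations. Its robustness depends on whether these truncations together preserve positive definiteness. Its effectiveness depends on how their errors accumulate.

For a single truncation, structured incomplete factorization (SIF) [16, 17] settles both issues. The index set is cut in two, and the off-diagonal block is scaled by the inverse Cholesky factors of the diagonal blocks. If the largest singular value then discarded is $\sigma$, the approximation is SPD and the preconditioned condition number is
$$\omega(\sigma)=\frac{1+\sigma}{1-\sigma}.$$

Much less is known for $l$ levels. With tolerance $\tau$, the analysis in [17] requires $[(1+\tau)^l-1]\kappa(A)<1$. The enhanced scheme in [15] is always positive definite, but its bound $1+[(1+\tau^2)^l-1]\kappa(A)$ still contains $l$ and $\kappa(A)$. Other compression schemes that preserve definiteness appear in [4, 19].

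Xin, Xia, Cauley, and Balakrishnan [18] showed that the restrictions in [17] can be far too pessimistic. For discrete Laplacians, multilevel SIF never breaks down and preserves the leading singular values of the scaled blocks. Their proofs use a common eigenbasis for all the blocks, and the multilevel condition number is only studied numerically.

We start from a consequence of the explicit formula in [18, Corollary 3.4]. For the Laplacian, the recursive scheme gives the same matrix as performing the 1-level truncation of the *original* matrix at every cut simultaneously. We take this as the definition of the preconditioner and call it *globally scaled SIF*. It applies to every SPD block tridiagonal matrix, and thus to every sparse SPD matrix ordered by breadth-first levels. Let $\omega$ be the largest 1-level condition number over all cuts. Our results are the following.

1. Globally scaled SIF is positive definite for arbitrary ranks and has condition number at most $\omega^2$ (Theorem 3.1). No SPD preconditioner with the same ranks at the cuts has condition number below $\omega$. We also bound each eigenvalue and give a variant that preserves the leading singular values exactly (Theorem 3.2). In contrast, the recursive scheme can break down with three levels (Section 2.3).

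2. Suppose $\omega$ corresponds to rank $r$ at all cuts, and compression is only required between leaves of at least $h$ blocks. Then rank $3r$ gives condition number at most $2(\omega+\omega^2/h)$ (Theorem 4.1). For $h\ge\omega$, this is at most $4\omega$, whatever the number of levels.

3. For SPD matrices that couple only neighboring nodes of a $d$-dimensional grid, repeating the construction gives $\omega^{2d}$, with $\omega$ taken over all coordinate cuts (Theorem 4.2).

4. In the worst case, the bounds $\omega^2$ and $\omega^{2d}$ are sharp, and the bound in item 2 is sharp within a factor of 4 (Theorem 4.3). We also determine the order of the multilevel condition number for the 2D model problem of [18] on a square mesh with equal leaves (Corollary 4.1).

5. Given a valid rank, tolerance, and lower eigenvalue bound, a randomized algorithm attains $160\omega^2$ for block tridiagonal matrices with high probability (Theorem 5.1). For fixed rank and tolerance, it needs polylogarithmically many products with the block-diagonally scaled matrix and nearly linear additional work.

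Several ingredients have precedents. The singular values of a scaled off-diagonal block are canonical correlations. Truncating them is the idea of stochastic balancing [5], whose error bound for stationary systems is a product over the discarded values [9]. When all ranks are zero, the condition number bound in Theorem 3.2 follows from Peligrad's variance inequality for Markov chains [14]. That inequality rests on geometric decay of correlations, which is lost when retained singular values approach 1.

Forward and backward block factorizations [13], local semidefinite splittings [1], and their use in condition number estimates [2, 7] are also well established. Our main observation is that the *average* of the forward and backward factorizations is a splitting whose local constants are explicit functions of the SIF singular values.

Section 2 defines the preconditioner and Section 3 gives its spectral analysis. Section 4 treats larger leaves, grids, and lower bounds. Section 5 gives the fast construction. All results are for exact arithmetic, and the following notation is used.

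- $\sigma_j(C)$ is the $j$th largest singular value of $C$, taken to be zero beyond its rank.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.
- $\kappa(A,M)$ is the ratio of the largest to the smallest eigenvalue of $M^{-1}A$, and $\kappa(A)=\kappa(A,I)$.
- $\|x\|$ is the Euclidean norm, and $\|x\|_A^2=x^TAx$.

## 2. SIF PRECONDITIONING WITH GLOBAL SCALING

### 2.1. Review of the 1-level scheme

For an SPD matrix $A$, write
$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{12}^T&A_{22}\end{pmatrix},\qquad A_{ii}=L_iL_i^T,\qquad C=L_1^{-1}A_{12}L_2^{-T}.\tag{1}$$
The singular values of the scaled block $C$ are less than 1 and do not depend on the choice of square factors $L_i$. The 1-level SIF preconditioner replaces $A_{12}$ by $L_1\tilde CL_2^T$, where $\tilde C$ is a rank-$r$ truncated SVD of $C$. Its condition number is $\omega(\sigma_{r+1}(C))$ [17]. We record two elementary facts.

**Lemma 2.1.** *(i) If $X=\operatorname{diag}(X_1,X_2)$ has full column rank, the scaled block $C'$ of $X^TAX$ satisfies $\sigma_j(C')\le\sigma_j(C)$ for all $j$.*

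*(ii) If $M$ is SPD and $\operatorname{rank}M_{12}\le r$, then $\kappa(A,M)\ge\omega(\sigma_{r+1}(C))$.*

*Proof.* (i) Let $X_i^TA_{ii}X_i=\hat L_i\hat L_i^T$. Then $V_i=L_i^TX_i\hat L_i^{-T}$ has orthonormal columns, and $C'=V_1^TCV_2$.

(ii) We may assume $\sigma_{r+1}(C)>0$. Let $U,\Sigma,V$ hold the leading $r+1$ singular triplets of $C$. Choose a unit vector $c$ with $M_{12}L_2^{-T}Vc=0$. The two vectors $(L_1^{-T}Uc,\ \pm L_2^{-T}Vc)$ have equal $M$-norms. Their squared $A$-norms are $2(1\pm c^T\Sigma c)$, and $c^T\Sigma c\ge\sigma_{r+1}(C)$. ∎

### 2.2. Scaled off-diagonal blocks of block tridiagonal matrices

Let $A$ now be SPD and block tridiagonal of order $n$. Its diagonal blocks $D_1,\dots,D_m$ have orders $n_1,\dots,n_m$, and its superdiagonal blocks are $B_1,\dots,B_{m-1}$. *Cut $k$* is the partition (1) that separates blocks $1,\dots,k$ from the others. Denote the singular values of its scaled block by $\sigma_{k,1}\ge\sigma_{k,2}\ge\cdots$.

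The forward and backward Schur complements are
$$S_1=D_1,\quad S_{k+1}=D_{k+1}-B_k^TS_k^{-1}B_k,\qquad R_m=D_m,\quad R_k=D_k-B_kR_{k+1}^{-1}B_k^T.\tag{2}$$
Write $S_k=K_kK_k^T$ and $R_k=J_kJ_k^T$. Eliminating all blocks except $k$ and $k+1$ leaves
$$\begin{pmatrix}S_k&B_k\\B_k^T&R_{k+1}\end{pmatrix}=\begin{pmatrix}K_k&\\&J_{k+1}\end{pmatrix}\begin{pmatrix}I&C_k\\C_k^T&I\end{pmatrix}\begin{pmatrix}K_k^T&\\&J_{k+1}^T\end{pmatrix},\qquad C_k=K_k^{-1}B_kJ_{k+1}^{-T}.\tag{3}$$

**Lemma 2.2.** *The matrix $C_k$ has an SVD $\sum_j\sigma_{k,j}u_{k,j}v_{k,j}^T$. Set $f_{k,j}=K_ku_{k,j}$ and $g_{k,j}=J_{k+1}v_{k,j}$. The 1-level scheme with rank $r_k$ at cut $k$ changes only $B_k$ and its transpose, and replaces $B_k$ by*
$$\tilde B_k=\sum_{j\le r_k}\sigma_{k,j}f_{k,j}g_{k,j}^T.\tag{4}$$

*Proof.* We have $A_{12}=E_1B_kE_2^T$, where $E_1$ and $E_2$ are the last and the first block columns of the appropriate identity matrices. Also, $E_1^TA_{11}^{-1}E_1=S_k^{-1}$ and $E_2^TA_{22}^{-1}E_2=R_{k+1}^{-1}$. Hence $W_1=L_1^{-1}E_1K_k$ and $W_2=L_2^{-1}E_2J_{k+1}$ have orthonormal columns, and $C=W_1C_kW_2^T$. Truncating and undoing the scaling gives (4). ∎

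**Definition 2.1.** Given ranks $r_1,\dots,r_{m-1}\ge0$, the *globally scaled SIF preconditioner* $\tilde A$ is the symmetric block tridiagonal matrix with diagonal blocks $D_k$ and superdiagonal blocks $\tilde B_k$.

In any binary tree of consecutive blocks, the coupling between two siblings in $\tilde A$ has rank at most $\max_kr_k$. Thus $\tilde A$ has the multilevel SIF structure for every such tree.

In the model problems of [18], the grid lines or planes have diagonal blocks $T$ and couplings $-I$. Let $\tilde Q$ hold eigenvectors for the $r$ smallest eigenvalues of $T$. The 1-level scheme replaces $-I$ by $-\tilde Q\tilde Q^T$, and the recursive scheme does so at every leaf boundary [18, Theorem 3.2 and Corollary 3.4]. With the leaves taken as blocks, Definition 2.1 therefore reproduces the preconditioner of [18].

### 2.3. Breakdown of the recursive scheme

The recursive scheme scales a coupling using only the two sibling nodes that it joins. This is not safe for general block tridiagonal matrices.

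Take $m=8$, $n_3=n_4=2$, all other $n_k=1$, and $D_k=I$. Let the only nonzero couplings be
$$B_2=\tfrac23\begin{pmatrix}1&1\end{pmatrix},\qquad B_3=\operatorname{diag}(\tfrac14,\tfrac15),\qquad B_4=\tfrac23\begin{pmatrix}1&-1\end{pmatrix}^T.$$
In the basis $(1,\pm1)^T/\sqrt2$,
$$S_3=\operatorname{diag}(\tfrac19,1),\qquad R_4=\operatorname{diag}(1,\tfrac19),\qquad S_3^{-1/2}B_3R_4^{-1/2}=\frac1{40}\begin{pmatrix}27&9\\1&27\end{pmatrix}.$$
The last matrix has row and column sums at most $9/10$. Its norm is thus less than 1, and $A$ is SPD.

Apply the balanced 3-level recursive scheme with rank 1. Blocks 3 and 4 are sibling leaves, so $B_3$ becomes $\operatorname{diag}(\frac14,0)$. The other couplings have rank at most 1 and are unchanged. In the original basis, $(S_3^{-1})_{11}=(R_4^{-1})_{11}=5$, so the new scaled block at cut 3 has norm $5/4$. The approximation is indefinite.

## 3. ROBUSTNESS AND EFFECTIVENESS FOR BLOCK TRIDIAGONAL MATRICES

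### 3.1. A splitting adapted to all cuts

For $x=(x_1,\dots,x_m)$, define the linear functionals
$$a_{k,j}=f_{k,j}^Tx_k,\qquad b_{k,j}=g_{k,j}^Tx_{k+1},\qquad \xi^\pm_{k,j}=\tfrac12(a_{k,j}\pm b_{k,j}).$$
The next lemma exhibits the contributions of all cuts in a single sum of squares.

**Lemma 3.1.** *For any set $\mathcal D$ of pairs $(k,j)$ with $\sigma_{k,j}>0$, there is $G\succeq0$ such that, for all $x$,*
$$x^TAx=\sum_{(k,j)\in\mathcal D}\Big[(1+\sigma_{k,j})^2(\xi_{k,j}^+)^2+(1-\sigma_{k,j})^2(\xi_{k,j}^-)^2\Big]+x^TGx.\tag{5}$$

*Proof.* Set
$$w_k=K_k^Tx_k+K_k^{-1}B_kx_{k+1},\qquad y_k=J_{k+1}^Tx_{k+1}+J_{k+1}^{-1}B_k^Tx_k.$$
Expanding the squares and using (2) gives
$$x^TAx=\sum_{k<m}\|w_k\|^2+x_m^TS_mx_m=\sum_{k<m}\|y_k\|^2+x_1^TR_1x_1.$$
Average these two expressions. Omitting the indices $(k,j)$, we have $u^Tw_k=a+\sigma b$ and $v^Ty_k=b+\sigma a$. These two components contribute
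$$\tfrac12\big[(a+\sigma b)^2+(b+\sigma a)^2\big]=(1+\sigma)^2(\xi^+)^2+(1-\sigma)^2(\xi^-)^2.$$
For each $k$, the vectors $u_{k,j}$ are orthonormal, and so are the $v_{k,j}$. The remaining components and the two end terms therefore form a positive semidefinite quadratic form. ∎

### 3.2. Spectral analysis of the preconditioner

List the singular values discarded at all cuts together as $\delta_1\ge\delta_2\ge\cdots$, followed by zeros. Then $\omega(\delta_1)$ is the largest 1-level condition number. Put $\gamma(\sigma)=2\sigma/(1+\sigma^2)$, which is increasing on $[0,1]$.

**Theorem 3.1.** *For every SPD block tridiagonal $A$ and all ranks $r_k\ge0$, the globally scaled SIF preconditioner $\tilde A$ is SPD, and $\tilde A\succeq A/2$. The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\tilde A^{-1}A$ satisfy*
$$\lambda_i\ge1-\gamma(\delta_i),\qquad\lambda_{n+1-i}\le1+\gamma(\delta_i),\qquad i=1,\dots,n.\tag{6}$$
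*If $\kappa_*$ is the infimum of $\kappa(A,M)$ over all SPD $M$ whose off-diagonal block at each cut $k$ has rank at most $r_k$, then*
$$\omega(\delta_1)\le\kappa_*\le\kappa(A,\tilde A)\le\omega(\delta_1)^2\le\kappa_*^2.\tag{7}$$

*Proof.* Let $\mathcal D$ index the nonzero discarded values. Each of them removes the term
$$2\sigma ab=2\sigma\big[(\xi^+)^2-(\xi^-)^2\big]$$
from $x^TAx$. By (5),
$$x^T\tilde Ax=\sum_{\mathcal D}(1+\sigma^2)\big[(\xi^+)^2+(\xi^-)^2\big]+x^TGx.\tag{8}$$
Let $F$ have as its rows the functionals $\sqrt{1+\sigma^2}\,\xi^\pm$ and the rows of $G^{1/2}$. Then
$$\tilde A=F^TF,\qquad A=F^T\Lambda F,$$
where $\Lambda$ is diagonal. It has the pair of entries $(1\pm\sigma)^2/(1+\sigma^2)=1\pm\gamma(\sigma)$ for each element of $\mathcal D$, and its other entries are 1.

Since $\Lambda\preceq2I$, we get $\tilde A\succeq A/2\succ0$. The matrix $V=F\tilde A^{-1/2}$ has orthonormal columns, and $\tilde A^{-1/2}A\tilde A^{-1/2}=V^T\Lambda V$. Cauchy's interlacing theorem gives (6). Finally,
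$$\frac{1+\gamma(\sigma)}{1-\gamma(\sigma)}=\omega(\sigma)^2.$$
Together with Lemma 2.1(ii), applied at each cut, this gives (7). ∎

The retained singular values do not enter (6) and may be arbitrarily close to 1. By (7), quantities defined one cut at a time determine the best multilevel condition number up to a square.

**Remark 1.** The estimates of [18] now extend to rough coefficients. Let $A_\Delta$ be a model matrix and let $\kappa(A_0,A_\Delta)\le c$. Apply Lemma 2.1(ii) to $A_0$, with $M$ the 1-level preconditioner of $A_\Delta$. This gives
$$\omega(\sigma_{k,r+1}(A_0))\le c\,\omega(\sigma_{k,r+1}(A_\Delta)).$$
Next, let $A\succeq A_0$ be block tridiagonal, and suppose $A-A_0$ has off-diagonal rank at most $s$ at each cut. Up to a term of rank at most $s$, the scaled block of $A$ is that of $A_0$ multiplied by contractions. Thus $\sigma_{k,r+s+1}(A)\le\sigma_{k,r+1}(A_0)$. Arbitrarily strong conducting channels that cross each cut in at most $s$ edges therefore cost only $s$ in rank.

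### 3.3. Preservation of the leading singular values

The preservation property in [18, Theorem 4.1] has a general counterpart if the diagonal blocks are adjusted. Define
$$\Delta_k^+=\sum_{j>r_k}\sigma_{k,j}^2f_{k,j}f_{k,j}^T,\qquad\Delta_{k+1}^-=\sum_{j>r_k}\sigma_{k,j}^2g_{k,j}g_{k,j}^T,\qquad\Delta_m^+=0,\quad\Delta_1^-=0,$$
and let $\hat A=\tilde A-\operatorname{diag}(\Delta_k^++\Delta_k^-)$.

**Theorem 3.2.** *In the setting of Theorem 3.1, $\hat A$ is SPD and $\kappa(A,\hat A)\le\omega(\delta_1)^2$. At every cut $k$, its scaled block has singular values $\sigma_{k,1},\dots,\sigma_{k,r_k}$ and otherwise zeros. Moreover, $\hat A^{-1}$ and $A^{-1}$ have the same diagonal blocks.*

*Proof.* Passing from $\tilde A$ to $\hat A$ subtracts $\sigma^2(a^2+b^2)=2\sigma^2[(\xi^+)^2+(\xi^-)^2]$ from each term in (8). The coefficient $1+\sigma^2$ becomes $1-\sigma^2$. The previous proof applies with the entries $\omega(\sigma)^{\pm1}$ in $\Lambda$, and gives the first two claims.

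We show by induction that the forward Schur complements of $\hat A$ are $\hat S_k=S_k-\Delta_k^+$. This holds for $k=1$. If it holds for $k$, then
$$\hat S_k=K_k\Big(I-\sum_{j>r_k}\sigma_{k,j}^2u_{k,j}u_{k,j}^T\Big)K_k^T.$$
The middle factor fixes every retained $u_{k,j}$. Hence
$$\tilde B_k^T\hat S_k^{-1}\tilde B_k=\sum_{j\le r_k}\sigma_{k,j}^2g_{k,j}g_{k,j}^T=B_k^TS_k^{-1}B_k-\Delta_{k+1}^-,$$
and (2) gives the claim for $k+1$. Likewise, $\hat R_k=R_k-\Delta_k^-$.

Factor $\hat S_k$ and $\hat R_{k+1}$ using the square roots of their middle factors. The scaled block in (3) is then the truncated SVD of $C_k$. Finally, $(A^{-1})_{kk}=(S_k+R_k-D_k)^{-1}$, and the corrections cancel in this expression. ∎

## 4. LARGER LEAVES, GRID PROBLEMS, AND SHARPNESS

From now on, $0<\tau<1$ and $\omega=\omega(\tau)$.

### 4.1. Effectiveness with larger leaves

Group consecutive blocks into leaves, and let $\mathcal K$ be the set of cuts between leaves. As the leaves grow, the square in (7) can be removed at the price of a constant factor in rank.

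**Theorem 4.1.** *Let $A$ be SPD and block tridiagonal, with $\sigma_{k,r+1}\le\tau$ at all cuts, including those inside leaves. Suppose each leaf has at least $h$ blocks. Then the blocks $B_k$, $k\in\mathcal K$, can be replaced by blocks of rank at most $3r$ so that the resulting symmetric matrix $M$ satisfies*
$$\frac12A\preceq M\preceq\Big(\omega+\frac{\omega^2-1}{h}\Big)A.\tag{9}$$

*Proof.* We first show that only $2r$ directions can stay strongly correlated across $h$ blocks, and then enlarge the retained spaces to account for them. Give $\mathbb R^n$ the inner product defined by $A$. Let $P_i$ and $Q_i$ be the orthogonal projections onto the vectors supported in blocks $\le i$ and in blocks $>i$, respectively.

*Correlations across $h$ blocks.* Block tridiagonality gives $P_{i-1}Q_i=0$. Hence $\Pi_i=I-P_{i-1}-Q_i$ is an orthogonal projection. Its range is spanned by the $i$th block column of $A^{-1}$.

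The Gram matrix of block columns $i$ and $i+1$ of $A^{-1}$ is the inverse of (3) with $k=i$. After a block diagonal congruence, (3) is a direct sum of matrices $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$ and an identity. The inverse of such a $2\times2$ matrix, scaled to unit diagonal, has off-diagonal entry $-\sigma$. The singular values of $\Pi_i\Pi_{i+1}$ are therefore the $\sigma_{i,j}$.

For $i<j<l$ we have $\Pi_iQ_j=0$ and $P_{j-1}\Pi_l=0$, so $\Pi_i\Pi_l=\Pi_i\Pi_j\Pi_l$. Fix $k\in\mathcal K$, and note that $k+h\le m$. Then
$$\Pi_k\Pi_{k+h}=(\Pi_k\Pi_{k+1})\cdots(\Pi_{k+h-1}\Pi_{k+h}).$$
Horn's inequality [12, Theorem 3.3.4] states that $\prod_{j\le s}\sigma_j(XY)\le\prod_{j\le s}\sigma_j(X)\sigma_j(Y)$. With $s=2r+1$, it yields
$$\sigma_{2r+1}(\Pi_k\Pi_{k+h})\le\tau^{h(r+1)/(2r+1)}\le\rho,\qquad\text{where }\rho=\tau^{h/2}.\tag{10}$$

*A local part of the energy.* Define the orthogonal projection $\Pi=I-P_{k-1}-Q_{k+h}$ and the operator
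$$H_k=\tfrac12(P_{k+h-1}-P_{k-1})+\tfrac12(Q_k-Q_{k+h})=\Pi-\tfrac12(\Pi_k+\Pi_{k+h}).$$
Both families $P_i$ and $Q_i$ are nested, and the cuts in $\mathcal K$ are at least $h$ apart. Thus
$$H_k\succeq0,\qquad\sum_{k\in\mathcal K}H_k\preceq I.\tag{11}$$
The eigenvalues of $\Pi_k+\Pi_{k+h}$ that exceed 1 have the form $1+\sigma_j(\Pi_k\Pi_{k+h})$. By (10), the restriction of $H_k$ to the range of $\Pi$ has at most $2r$ eigenvalues below $(1-\rho)/2$. Let $\mathcal E$ be the span of their eigenvectors, with orthogonal projection $\Pi_{\mathcal E}$. Then
$$\Pi-\Pi_{\mathcal E}\preceq\frac{2}{1-\rho}H_k.\tag{12}$$

*The truncation.* Let $\Phi_k^\pm x$ be the vector with entries $2\sqrt{\sigma_{k,j}}\,\xi^\pm_{k,j}$, $j>r$. Since $x^TAx$ dominates the quadratic form of the Schur complement (3),
$$\|x\|_A^2\ge\sum_{j>r}2(1-\sigma_{k,j})(\xi^-_{k,j})^2.$$
It follows that
$$\|\Phi_k^-x\|^2\le\frac{2\tau}{1-\tau}\|x\|_A^2=(\omega-1)\|x\|_A^2.$$
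Let $\Psi_k$ be the Euclidean orthogonal projection onto $(\Phi_k^-\mathcal E)^\perp$. The map $\Phi_k^-$ depends only on $x_k$ and $x_{k+1}$, so $\Psi_k\Phi_k^-=\Psi_k\Phi_k^-(\Pi-\Pi_{\mathcal E})$. By (12),
$$\|\Psi_k\Phi_k^-x\|^2\le\frac{2(\omega-1)}{1-\rho}\langle H_kx,x\rangle_A.\tag{13}$$

Define the symmetric matrix $M$ by
$$x^TMx=x^TAx+\frac12\sum_{k\in\mathcal K}\big(\|\Psi_k\Phi_k^-x\|^2-\|\Psi_k\Phi_k^+x\|^2\big).$$
Each summand is bilinear in $(x_k,x_{k+1})$. Its only effect is to replace $B_k$ by
$$\sum_{j\le r}\sigma_{k,j}f_{k,j}g_{k,j}^T+\sum_{i,j>r}\sqrt{\sigma_{k,i}\sigma_{k,j}}\,(I-\Psi_k)_{ij}\,f_{k,i}g_{k,j}^T.$$
This block has rank at most $r+2r$.

Since $4\sigma\le(1+\sigma)^2$, Lemma 3.1 gives $\sum_k\|\Phi_k^+x\|^2\le x^TAx$. Hence $M\succeq A/2$. By (11) and (13),
$$M\preceq\Big(1+\frac{\omega-1}{1-\rho}\Big)A.$$
Finally, $1/(1-e^{-u})\le1+1/u$ for $u>0$, and $\log(1/\tau)\ge1-\tau$. Therefore
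$$\frac1{1-\rho}\le1+\frac2{h(1-\tau)}=1+\frac{\omega+1}h,$$
which proves (9). ∎

### 4.2. Problems on $d$-dimensional grids

So far, solves with the diagonal blocks have been exact. On a grid, they can be treated by the same method. Suppose the unknowns are attached to the nodes of a rectangular grid in $\mathbb Z^d$, with any number of unknowns per node, and that $A_{uv}=0$ for $\|u-v\|_\infty>1$. A *coordinate cut* separates the nodes with $v_i\le k$ from the rest.

**Theorem 4.2.** *Let such a matrix $A$ be SPD, and suppose the scaled block of every coordinate cut satisfies $\sigma_{r+1}\le\tau$. With $\gamma=\gamma(\tau)$, there is an SPD matrix $M$ such that*
$$(1-\gamma)^dM\preceq A\preceq(1+\gamma)^dM,\qquad\text{and hence}\qquad\kappa(A,M)\le\omega^{2d}.$$
*Applying $M^{-1}$ requires one solve with each node block $A_{vv}$, and $O(drn)$ additional operations and storage.*

*Proof.* For $d=0$, take $M=A$. For $d\ge1$, group the nodes by their first coordinate. Then $A$ is block tridiagonal. Let $\tilde A$ be its globally scaled rank-$r$ preconditioner, and let $D=\operatorname{diag}(D_k)$.

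Let $Z_k$ be a $D_k$-orthonormal basis for the span of the retained vectors $D_k^{-1}f_{k,j}$ and $D_k^{-1}g_{k-1,j}$. It has at most $2r$ columns. Set $Z=\operatorname{diag}(Z_k)$ and $Y=I-ZZ^TD$. By (4), $(\tilde A-D)Y=0$. The complementary ranges of $Y$ and $Z$ are thus orthogonal with respect to both $D$ and $\tilde A$, and the two forms agree on the range of $Y$. Consequently,
$$\tilde A^{-1}=YD^{-1}Y^T+Z(Z^T\tilde AZ)^{-1}Z^T.\tag{14}$$

By Lemma 2.1(i), each $D_k$ satisfies the hypothesis in dimension $d-1$. Let $M_k$ be its preconditioner, given by induction. Define $M^{-1}$ by replacing the middle factor $D^{-1}$ in (14) with $\operatorname{diag}(M_k^{-1})$, keeping $Y$ and $Z$ fixed. Both terms in (14) are positive semidefinite, so
$$(1-\gamma)^{d-1}\tilde A^{-1}\preceq M^{-1}\preceq(1+\gamma)^{d-1}\tilde A^{-1}.$$
Theorem 3.1 supplies the remaining factors $1\pm\gamma$.

The matrices $Z$ and $DZ$ have $O(rn)$ nonzero entries. So does the Cholesky factor of $Z^T\tilde AZ$, since that matrix is block tridiagonal with blocks of order at most $\min(2r,n_k)$. Each of the $d$ stages therefore costs $O(rn)$. ∎

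### 4.3. Lower bounds and the model problem

Let $T_m$ be the $m\times m$ tridiagonal matrix with diagonal entries $\tau+\tau^{-1}$ and off-diagonal entries $-1$. The lower bounds use a sign-change argument, as in the theory of optimal diagonal scaling [8].

**Theorem 4.3.** *The matrix $A=T_m^{\otimes d}\otimes I_N$ satisfies $\sigma_1<\tau$ at every coordinate cut. Given $\epsilon>0$ and $h\ge1$, the following hold for all sufficiently large $m$, all $s\ge0$, and all $N>sm^{2d}$.*

*(i) Every SPD $M$ with $\operatorname{rank}M_{uv}\le s$ for all nodes $u\ne v$ has $\kappa(A,M)\ge\omega^{2d}-\epsilon$.*

*(ii) Let $d=1$ and let all leaves have $h$ blocks. Every SPD $M$ with $\operatorname{rank}M_{uv}\le s$ for $u,v$ in different leaves has*
$$\kappa(A,M)\ge\max\Big\{\omega,\ 1+\frac{\omega^2-1}h\Big\}-\epsilon.$$

*Proof.* For $T_m$, the numbers $S_k$ in (2) decrease strictly to $1/\tau$, and $R_{k+1}=S_{m-k}$. Its only nonzero singular value at cut $k$ is thus less than $\tau$, and tends to $\tau$ as $k$ and $m-k$ grow. The Kronecker products only change its multiplicity.

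Since $N>sm^{2d}$, some unit vector $e\in\mathbb R^N$ is annihilated by all the blocks $M_{uv}$ with constrained rank. The $M$-norm of $x\otimes e$ is then unchanged when the sign of $x$ is reversed on whole leaves. In (i), the leaves are single nodes.

Let $\mathbf 1\in\mathbb R^m$ be the vector of ones, and let $z$ equal $+1$ and $-1$ on alternate leaves of length $h$. Since $\tau+\tau^{-1}-2=4/(\omega^2-1)$,
$$\frac{z^TT_mz}{\mathbf 1^TT_m\mathbf 1}=1+\frac{4(m/h-1)}{m(\tau+\tau^{-1}-2)+2}\ \longrightarrow\ 1+\frac{\omega^2-1}h.\tag{15}$$
For (i), take $h=1$ and compare $z^{\otimes d}\otimes e$ with $\mathbf 1^{\otimes d}\otimes e$. For (ii), (15) gives the second bound. To obtain the first, restrict $A$ and $M$ to $\mathbb R^m\otimes e$ and apply Lemma 2.1(ii) with rank zero at a leaf boundary near the middle. ∎

The preconditioner of Theorem 4.2 differs from a node-block diagonal matrix by a rank bounded independently of $N$, so it is covered by (i). Thus the bounds $\omega^2$ and $\omega^{2d}$ are sharp, and (9) is sharp within a factor of 4.

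**Remark 2.** Sparsity cannot simply be omitted. By the Helson–Szegő theorem [11], the Toeplitz matrices with symbol $|\theta|^{1/2}$ satisfy $\sigma_{k,1}\le\tau$ for some $\tau<1$ independent of their order and of $k$. Yet the ratio in (15), formed for these matrices with $h=1$, tends to infinity by Fejér's theorem. The proof above then shows that dense matrices admit no bound in terms of $\tau$ and the rank alone.

We can now determine the order of the multilevel condition number for the 2D problem in [18].

**Corollary 4.1.** *Let $A$ be the 5-point Dirichlet Laplacian on an $N\times N$ mesh, divided into at least two leaves of $h$ grid lines each. Let $0\le r<N$ and $\nu=N/(r+1)$. The rank-$r$ multilevel SIF preconditioner $\tilde A$ of [18] satisfies, with absolute constants,*
$$\kappa(A,\tilde A)=\Theta(\nu+\nu^2/h).$$

*Proof.* In the eigenbasis of its diagonal block, $A$ is a direct sum of scalar tridiagonal matrices with diagonal entries $t_j=2+4\sin^2\frac{j\pi}{2(N+1)}$. The preconditioner keeps the first $r$ of these and removes the couplings between leaves in the others.

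Choose $\tau$ with $\tau+\tau^{-1}=t_{r+1}$. Then $\omega^2=1+4/(t_{r+1}-2)=\Theta(\nu^2)$. Theorem 4.1 with rank zero applies to each summand with $j>r$ and gives the upper bound.

For the lower bound, work in summand $r+1$. Choose a leaf boundary $k_0\in[N/3,2N/3]$, put $L=\lceil\nu/3\rceil$, and let
$$x_k=\max\{0,\ L+\tfrac12-|k-k_0-\tfrac12|\}.$$
The energy of $x$ is at most $2L+2L^3(t_{r+1}-2)=O(L)$. At least $(1+L/h)/3$ leaf boundaries satisfy $|k-k_0|\le L/2$, and $x_kx_{k+1}\ge L^2/4$ at each of them. Reversing signs on alternate leaves therefore increases the energy by at least $L^2(1+L/h)/3$. It leaves the $\tilde A$-norm unchanged, which proves the claim. ∎

**Remark 3.** Two figures in the version of [18] used here disagree with this corollary. Estimate (38) there has an extra square root relative to the formula preceding it; the 1-level order is $N/(r+1)$. Also, for $N=64$, $r=2$, and five balanced levels, the finite ratio in (15) shows that the matrix in [18, Corollary 3.4] has $\kappa(A,\tilde A)>38$, while Table I there lists 21.95.

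## 5. FAST CONSTRUCTION OF THE PRECONDITIONER

Computing (2)–(4) directly costs $O(\sum_kn_k^3)$ operations, as much as an exact factorization with dense blocks. We avoid this by applying global scaling to a small projected matrix. The projection comes from smoothed random vectors, an idea used in adaptive aggregation multigrid [3].

After scaling by Cholesky factors of the $D_k$, we may assume $D_k=I$. A product with $A$ then includes solves with those factors. Every SPD block tridiagonal matrix $X$ with identity diagonal blocks satisfies $X\preceq2I$, since $2I-X$ is obtained from $X$ by reversing signs on alternate blocks. Put
$$\mu=1-\gamma(\tau)=\frac2{\omega^2+1}\ge\omega^{-2}.$$

### 5.1. A polynomial filter

The filter combines the Fejér kernel with the standard majority amplification polynomial (see, e.g., [6]).

**Lemma 5.1.** *For each integer $q\ge1$, there is a polynomial $p$ of degree $t$, with $1\le t\le8q\omega$, such that*
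$$0\le p\le1\ \text{ and }\ 1-p(\lambda)\le9\lambda/\mu\ \text{ on }[0,2],\qquad p\le2^{-q}\ \text{ on }[\mu,2].$$

*Proof.* Let $\ell=\lceil4/\sqrt\mu\rceil\le5/\sqrt\mu$ and write $\lambda=1-\cos\theta$. The function
$$c(\lambda)=\frac1{\ell^2}\sum_{i,j=1}^\ell\cos((i-j)\theta)=\frac{\sin^2(\ell\theta/2)}{\ell^2\sin^2(\theta/2)}$$
is a polynomial of degree $\ell-1$ with values in $[0,1]$ on $[0,2]$. On $[\mu,2]$, we have $c\le2/(\ell^2\lambda)\le1/8$. Also, $1-\cos(j\theta)\le j^2\lambda$ gives $1-c\le\ell^2\lambda/6$. Set
$$p=\sum_{i=q}^{2q-1}\binom{2q-1}{i}c^i(1-c)^{2q-1-i}.$$
Then $0\le p\le1$ and $p\le(4c)^q$. Markov's inequality for the binomial distribution gives $1-p\le2(1-c)\le9\lambda/\mu$. The degree is $(2q-1)(\ell-1)\le8q\omega$. ∎

### 5.2. The algorithm and its effectiveness

The inputs are a rank $r\ge1$, a tolerance $\tau$, a number $\lambda_0\in(0,1]$, and a failure probability $\eta\in(0,1)$. Set
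$$q=\Big\lceil\log_2\frac{4n}{\eta\sqrt{\lambda_0}}\Big\rceil,$$
take $p$ and $t$ from Lemma 5.1, and let $s=4rt+1$.

1. Draw an $n\times s$ standard Gaussian matrix $\Omega$ and compute $p(A)\Omega$.
2. If $n_k>s$, let $Z_k$ be the $n_k\times s$ orthonormal factor in a QR factorization of the $k$th block row of $p(A)\Omega$. Otherwise let $Z_k=I$. Set $Z=\operatorname{diag}(Z_k)$.
3. Form $A_c=Z^TAZ$ and its globally scaled rank-$r$ SIF preconditioner $\tilde A_c$.
4. Return $M=Z\tilde A_cZ^T+I-ZZ^T$, with its couplings in factored form.

**Theorem 5.1.** *Let $A$ be SPD and block tridiagonal with $D_k=I$. The output $M$ is always SPD and block tridiagonal, with identity diagonal blocks and couplings of rank at most $r$. Counting dense SVDs at cubic cost, the algorithm uses $O(r\omega^2q^2)$ products with $A$ and $O(nr^2\omega^2q^2)$ other operations. Applying $M^{-1}$ costs $O(rn)$.*

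*If $\sigma_{k,r+1}\le\tau$ for all $k$ and $A\succeq\lambda_0I$, then with probability at least $1-\eta$,*
$$\kappa(A,M)\le160\,\omega^2.$$

*Proof.* The structure and definiteness of $M$ follow from Theorem 3.1 applied to $A_c$. Step 1 takes $st$ products with $A$. The blocks $B_kZ_{k+1}$ take at most $3s$ more, by grouping the indices $k$ modulo 3. All remaining work is $O(ns^2)$. Formula (14), applied to $M$, gives the application cost.

We have $A_c\preceq2\tilde A_c$ and $A\preceq2I$. Splitting $x$ into $ZZ^Tx$ and $(I-ZZ^T)x$ therefore gives
$$A\preceq4M.\tag{16}$$

Now assume the two hypotheses. Let $A_W$ be a principal submatrix on $w$ consecutive blocks. The conditions $\tilde B_kx_{k+1}=0$ at its interior cuts define a subspace of codimension at most $r(w-1)$. For vectors in this subspace, extended by zero, $x^T\tilde Ax=\|x\|^2$. Theorem 3.1 gives $x^TAx\ge\mu\|x\|^2$ there. Thus $A_W$ has at most $r(w-1)$ eigenvalues below $\mu$.

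Let $F_k$ be the $k$th block row of $p(A)$. Since $p$ has degree $t$, $F_k$ is a block row of $p(A_W)$ padded with zeros, where $W$ consists of the blocks within distance $t$ of $k$. Hence
$$\sigma_{2rt+1}(F_k)\le2^{-q}.$$

We use the following bound from [10, Theorem 10.5]. Suppose $a,b\ge2$, $a+b$ does not exceed either dimension of $F$, and $\Omega$ is standard Gaussian with $a+b$ columns. Then the orthogonal projection $P$ onto the range of $F\Omega$ satisfies
$$\mathbb E\|(I-P)F\|_F\le\Big(1+\frac a{b-1}\Big)^{1/2}\Big(\sum_{j>a}\sigma_j(F)^2\Big)^{1/2}.$$
Apply this with $a=2rt$ and $b=a+1$ to each $F_k$ with $n_k>s$. The other block rows have no error. Summing over $k$ gives
$$\mathbb E\|(I-ZZ^T)p(A)\|_F\le\sqrt2\,2^{-q}n.$$
By Markov's inequality, $\|(I-ZZ^T)p(A)\|_2\le\sqrt{\lambda_0/8}$ with probability at least $1-\eta$. Suppose this event occurs.

For any $x$, set $e=(I-ZZ^T)p(A)x$ and $y=p(A)x-e$. Then $y$ lies in the range of $Z$, and $\|e\|\le\|x\|_A/\sqrt8$. Lemma 5.1, together with $(1-p)^2\le1-p$ and $A\preceq2I$, gives
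$$\|y\|_A\le\tfrac32\|x\|_A,\qquad\|x-y\|\le\big(3\mu^{-1/2}+8^{-1/2}\big)\|x\|_A.$$

By Lemma 2.1(i), $A_c$ also satisfies $\sigma_{k,r+1}\le\tau$. Theorem 3.1 yields $\tilde A_c\preceq A_c/\mu$, so $\|y\|_M\le\mu^{-1/2}\|y\|_A$. Since $M\preceq2I$ and $\mu\le1$,
$$\|x\|_M\le\|y\|_M+\sqrt2\,\|x-y\|\le(2+3\sqrt2)\,\mu^{-1/2}\|x\|_A.$$
Thus $M\preceq40\omega^2A$. Together with (16), this completes the proof. ∎

The conditioning of $A$ enters only logarithmically, through $q$, and only in the setup cost. The rank of the output and its condition number bound do not depend on it.

## 6. CONCLUSIONS

With global scaling, the unconditional robustness found in [18] for discrete Laplacians holds for all SPD block tridiagonal matrices. Any number of truncations at most squares the worst 1-level condition number. With leaves of at least $\omega$ blocks and three times the rank, the loss is at most a factor of 4. Matrices built from the tridiagonal modes of the model problem show that these bounds, and the bound $\omega^{2d}$ on grids, are sharp or sharp within a constant.

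The results do not extend to the original recursive scheme in general, and their dependence on the tolerance alone does not extend to dense matrices. The randomized construction is aimed at problems where $r\omega q$ is small compared with the block sizes, and it has not been tested numerically. Reducing its polynomial factors and finding the smallest rank needed in Theorem 4.1 remain open.
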